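# Coherent Facet Guessing: Semidefinite Decoding Beyond the LP Threshold on the Gaussian Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear programming (LP) decoding runs in polynomial time and certifies any codeword it returns as the maximum likelihood codeword. A long-standing question is whether lift-and-project methods can raise its noise threshold. We prove that they can, for random $(d_v,d_c)$-regular LDPC codes with $3\le d_v<d_c$ on the additive white Gaussian noise channel. A constant number of rounds of the Lovász–Schrijver semidefinite operator decodes reliably at noise levels a constant factor above the LP threshold. The number of rounds and the factor depend only on the degrees, but the proof gives no numerical values for them. The argument compares the active sets of nearly optimal pseudocodewords with those of semidefinite solutions, using an expansion inequality for vector-valued assignments on random Tanner graphs.

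## I. Introduction

LP decoding [2] of low-density parity-check (LDPC) codes [1] has a property that the sum-product algorithm lacks: whenever it returns a codeword, it has proved that this is the maximum likelihood (ML) codeword. It falls short of ML decoding because its relaxation has fractional vertices. Feldman et al. [2] and Arora et al. [3] asked whether linear or semidefinite hierarchies improve the decoder. Removing individual fractional vertices is easy. The asymptotic question is whether a relaxation of polynomial size can cut deeply enough to move the threshold.

**Previous work:** Dimakis and Wainwright [4] showed that, for expander codes, fractional vertices have linear fractional support and smaller active sets than codewords. They proposed to guess a facet and solve the LP again on it. Their guarantee covers a constant number of pseudocodewords that are more likely than the ML codeword, and was extended to polynomially many in [5]. Bounds on the LP threshold itself appear in [3], [6], [7].

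The asymptotic results on tightening the relaxation have been negative. On the binary symmetric channel, redundant checks do not move the threshold, under natural conditions on the graph [8]. On the same channel, linearly many Sherali–Adams rounds correct only an $O(1/d_c)$ fraction of errors, and so do linearly many Lasserre rounds for infinitely many $d_c$ [9]. This leaves open whether there is any gain at all. Reweighted LP decoding [10] changes the objective, and so gives up the ML certificate.

**Our contributions:** One round of the Lovász–Schrijver operator [11] can be read as guessing all box facets at once and requiring the answers to be consistent. We prove that, for random regular codes with $3\le d_v<d_c$ on the Gaussian channel, a constant number of rounds strictly raises the threshold (Theorem 2). To our knowledge, this is the first relaxation of polynomial size that is proved to beat the LP threshold of these ensembles.

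The proof follows [4] in counting active constraints. A nearly optimal pseudocodeword needs at least one tight check per fractional bit. An expansion inequality for vectors (Theorem 1) shows that a semidefinite solution with weak global correlations can afford at most one. The two counts coincide, so the remaining work is to exclude equality. We show that equality forbids a certain local pattern, and that a random instance cannot avoid this pattern.

Several tools are borrowed. Lemma 3 is a version of the entropy inequalities of Bowen [12] and Backhausz and Szegedy [13]. Such inequalities are combined with Gaussian perturbations in [13], [14]. The matrix used for Theorem 1 is a Bethe Hessian [15]. The conditioning step comes from [16], the shift in Lemma 2 is in the spirit of Minty [17], and the last step is modeled on Kesten's pattern theorem [18].

## II. Background

**Codes and channel:** Write $d=d_v$ and $c=d_c$, with $3\le d<c$ fixed. The Tanner graph $G$ has $n$ bits and $m=dn/c$ checks, and $N(\cdot)$ denotes neighborhoods. In the configuration model, each bit has $d$ sockets, each check has $c$, and the sockets are matched uniformly at random. The graph is simple with probability bounded away from zero. A *random regular code* is obtained by conditioning on this event.

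The channel adds Gaussian noise of variance $\sigma^2$ to $\pm1$ inputs. All relaxations below are invariant under flipping the coordinates in the support of a codeword, so we assume that the zero codeword is sent. The cost of $x$ is then $(\mathbf 1-\sigma z)\cdot x$, where $z\sim N(0,I)$. A relaxation *succeeds* if $0$ is its unique minimizer.

**The relaxed polytope and its cone:** The polytope $\mathcal P$ of [2] consists of the points of $[0,1]^n$ whose restriction to each check is at $\ell_1$ distance at least one from every word of odd weight. Its inequalities that are active at $0$ are

$$\ell_i(\omega)=\omega_i\ge0,\qquad \ell_{a,i}(\omega)=\sum_{j\in N(a)\setminus i}\omega_j-\omega_i\ge0 .\tag{1}$$

In a multigraph, we read $N(a)$ as a list of sockets. We write $\ell_f$ for any of these $(d+1)n$ forms. They define the cone $\mathcal K$ generated by $\mathcal P$. The dual cone $\mathcal K^*$ consists of the vectors $\sum_f y_f\ell_f$ with multipliers $y_f\ge0$. A point of $\mathcal K$ is *normalized* if its entries sum to $n$.

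**Lift-and-project:** Put $\mathcal P_0=\mathcal P$. A point $x$ lies in $\mathcal P_{k+1}$ if there is a symmetric matrix $X$, called a *witness*, such that $X\succeq xx^T$ and, for every $i$,

$$X_{ii}=x_i,\qquad Xe_i\in x_i\mathcal P_k,\qquad x-Xe_i\in(1-x_i)\mathcal P_k .$$

Thus $x$ is a mixture of a point with $i$th bit $1$ and a point with $i$th bit $0$, and these guesses fit into one covariance matrix. The pairs $(x,X)$ form a convex set. The sets $\mathcal P_k$ decrease and contain all codewords. For fixed $k$, one can optimize over $\mathcal P_k$ to any prescribed accuracy in polynomial time [11].

**Typical graphs:** A graph is an $(\alpha,\delta)$-expander if $|N(S)|\ge\delta d|S|$ for every set $S$ of at most $\alpha n$ bits. With probability $1-o(1)$, a random regular graph is an $(\alpha,3/5)$-expander for some fixed $\alpha\in(0,1)$, and has $o(n)$ cycles of each fixed length [19]. The proof of Lemma 3 adds countably many further events of probability $1-o(1)$. By diagonalization, there is a set of graphs of probability $1-o(1)$ on which each of these properties holds for large $n$. We call these graphs *typical*.

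Throughout, $C$ denotes constants independent of $n$, and "almost all" means all but $o(n)$.

## III. Structure of the relaxed polytope

### A. Spread of pseudocodewords

We first need a quantitative counterpart of the fractional support bound in [4].

**Proposition 1.** *Let $G$ be an $(\alpha,\delta)$-expander with $\delta>1/2$, and let $1/\beta=1+(c-2)/(2\delta-1)$. The $j$ largest entries of any normalized $\omega\in\mathcal K$ have sum $S_j\le n(j/\alpha n)^\beta$.*

*Proof:* We may assume $j\le\alpha n$. Let $s$ be the $(j+1)$st largest entry, and let $g=(\omega-s)_+$. At each of the at most $dj$ checks where $g$ is nonzero, (1) gives

$$2\max_{i\in N(a)}g_i\le\sum_{i\in N(a)}g_i+(c-2)s .$$

Expansion of the level sets of $g$ gives

$$\sum_a\max_{i\in N(a)}g_i=\int_0^\infty|N(\{g>t\})|\,dt\ge\delta d\sum_i g_i .$$

Hence $(2\delta-1)\sum g_i\le(c-2)js$, and $S_j\le js/\beta$. It follows that $S_{j+1}\ge(1+\beta/j)S_j\ge(1+1/j)^\beta S_j$. So $S_j/j^\beta$ is nondecreasing up to $j=\lfloor\alpha n\rfloor+1$, which proves the claim. ∎

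On typical graphs, therefore, any $o(n)$ entries of a normalized point have sum $o(n)$, and $\|\omega\|_2^2\le Cn^{2-\beta}$. For a nonempty set $\Omega$ of normalized points, put $W_\Omega(z)=\sup_{\omega\in\Omega}z\cdot\omega/n$. Gaussian concentration gives

$$\Pr\big(|W_\Omega-\mathbb E_zW_\Omega|>t\big)\le2\exp(-t^2n^\beta/C).\tag{2}$$

Write $W_k$ when $\Omega$ consists of the normalizations of the nonzero points of $\mathcal P_k$. The relaxation $\mathcal P_k$ succeeds if $\sigma W_k<1$ and fails if $\sigma W_k>1$.

The mean $\mathbb E_zW_0$ lies between two positive constants. Indeed, the $j$th largest entry of $\omega$ is at most $C(n/j)^{1-\beta}$, so $\sum\omega_i^{1+\beta}\le Cn$, and Hölder's inequality gives the upper bound. For the lower bound, let $s$ be the sign vector of $z$, with mean $\bar s$, and take $\omega=\mathbf 1+(s-\bar s\mathbf 1)/4$. This point lies in $\mathcal K$ because $c\ge4$.

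### B. Active sets of nearly optimal pseudocodewords

In this subsection $G$ is any $(d,c)$-regular multigraph and $\gamma\sim N(\lambda\mathbf 1,I)$. When $\gamma\in\mathcal K^*$, the minimum of $\gamma\cdot\omega$ over $\mathcal K$ is zero. The next two lemmas show that points which nearly attain it have active sets of almost full rank, and that few such sets occur.

**Lemma 1.** *Let $\tau\to0$. With probability at least $1-e^{-n}$, the following holds. If $\gamma\in\mathcal K^*$, $\omega\in\mathcal K$ and $\gamma\cdot\omega\le\tau^3n$, then the forms with $\ell_f(\omega)\le\tau$ have rank $n-o(n)$.*

*Proof:* Write $\gamma=\sum y_f\ell_f$. The multipliers of the forms with $\ell_f(\omega)>\tau$ sum to at most $\tau^2n$, so at most $\tau n$ of them exceed $\tau$. Thus $\gamma$ is within distance $C\tau\sqrt n$ of the span of the forms in the statement and at most $\tau n$ others.

Put $\kappa=(\log 1/\tau)^{-1/2}$. The probability of lying this close to a fixed subspace of codimension at least $\kappa n$ is at most $(C\tau^2/\kappa)^{\kappa n/2}$, which is superexponentially small. A union bound over the $2^{(d+1)n}$ possible spans finishes the proof. ∎

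Next, fix $O(n)$ affine functions $h_f$ on $\mathbb R^n$, such that the absolute coefficients of each coordinate have bounded sum. Let $t,\zeta\to0$. The *signature* of $\omega$ is the set $\{f:h_f(\omega)\le t\}$. We say that $\gamma$ *realizes* a set $\mathbb A$ if $\gamma\in\mathcal K^*$, $\|\gamma-\lambda\mathbf 1\|^2\le Cn$, and $\mathbb A$ is the signature of some $\omega\in\mathcal K$ such that

- $\gamma\cdot\omega\le t^3n$, and
- at most $\zeta n$ of the values $h_f(\omega)$ lie in $[t/2,2t]$.

**Lemma 2.** *The expected number of realized signatures is at most $e^{o(n)}$.*

*Proof:* Let $E_{\mathbb A}$ be the set of $\gamma$ that realize $\mathbb A$, and let $g_{\mathbb A}=\sum_{f\in\mathbb A}\nabla h_f$. This vector has bounded entries. Translation by $tg_{\mathbb A}$ therefore changes the Gaussian measure of $E_{\mathbb A}$ by a factor $e^{O(tn)}$.

Suppose that $\gamma+tg_{\mathbb A}=\gamma'+tg_{\mathbb A'}$, where $\gamma$ and $\gamma'$ realize $\mathbb A$ and $\mathbb A'$ through $\omega$ and $\omega'$. Then

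$$t\sum_{f\in\mathbb A\triangle\mathbb A'}|h_f(\omega)-h_f(\omega')|=(\gamma-\gamma')\cdot(\omega-\omega')\le\gamma\cdot\omega+\gamma'\cdot\omega'\le2t^3n .$$

All but $\zeta n$ terms of the sum are at least $t/2$, so $|\mathbb A\triangle\mathbb A'|\le(\zeta+4t)n$. Each point thus lies in at most $e^{o(n)}$ of the translated sets. Summing their measures proves the claim. ∎

### C. Expansion for vectors

Given vectors $u_1,\dots,u_n$ in a Euclidean space, define

$$\Psi_a(u)=\min\{\operatorname{tr}Y:\ Y\succeq u_iu_i^T\text{ for all }i\in N(a)\}.$$

This quantity is familiar from quantum state discrimination [20], and is a continuous function of the Gram matrix at $a$. If $u$ is the scalar indicator of a set $S$, then $\sum_a\Psi_a(u)=|N(S)|$. The next result is thus a vector analogue of expansion by the factor $d-1$.

**Theorem 1.** *Let $G$ be typical. If $\|u_i\|^2\le2$ for all $i$ and $\sum_{i,j}|\langle u_i,u_j\rangle|=o(n^2)$, then*

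$$\sum_a\Psi_a(u)\ge(d-1)\sum_i\|u_i\|^2-o(n).$$

*Proof:* We use three lemmas. A subscript $a$ on a vector or matrix indexed by bits denotes restriction to $N(a)$.

**Lemma 3.** *Let $G$ be typical, and let $Y$ be a random vector over a fixed finite alphabet $\mathcal X$. Suppose that the total variation distance of $(Y_i,Y_j)$ from the product of its marginals is $o(1)$ on average over $i,j$. Then*

$$H(Y)\le\sum_aH(Y_a)-(d-1)\sum_iH(Y_i)+o(n).$$

*Proof:* Fix an integer $r$ and a rational $\eta>0$. Choose a finite set $\mathcal Q$ of positive distributions on $\mathcal X^c$ such that every distribution is within relative entropy $\eta$ of a member. For $y\in(\mathcal X^r)^n$, let $M(y)$ be the number of distinct rearrangements of its $n$ letters. Given a choice of $q_a\in\mathcal Q$ for each check, put

$$Z=\sum_yM(y)^{d-1}\prod_aq_a^{\otimes r}(y_a).$$

In the configuration model, the string that $y$ induces on the check sockets is uniform over at least $M(y)^d$ strings. The product over $a$ is a probability distribution on such strings. Hence $\mathbb EZ\le\sum_y1/M(y)\le(n+1)^{|\mathcal X|^r}$. By Markov's inequality and a union bound, with probability $1-o(1)$ we have $Z\le(2|\mathcal Q|)^n$ for all choices of the $q_a$. These are the further events in the definition of a typical graph.

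Let $y$ consist of $r$ independent copies of $Y$, and choose $q_a$ to approximate the law of $Y_a$. By Chebyshev's inequality, the empirical distribution of the letters of $y$ concentrates around its mean. Concavity of entropy then gives $\mathbb E\log M(y)\ge r\sum_iH(Y_i)-o(n)$. The Gibbs variational inequality yields

$$\log Z\ge rH(Y)+(d-1)r\sum_iH(Y_i)-r\sum_a\big(H(Y_a)+\eta\big)-o(n).$$

Divide by $rn$, and let $n\to\infty$, $r\to\infty$ and $\eta\to0$, in this order. ∎

For a positive definite matrix $Q$, define

$$\Phi(Q)=\sum_a\log\det Q_a-(d-1)\sum_i\log Q_{ii}.$$

**Lemma 4.** *If $G$ is typical, $Q\succeq I/C$, $Q_{ii}\le C$ and $\sum_{i,j}|Q_{ij}|=o(n^2)$, then $\log\det Q\le\Phi(Q)+o(n)$.*

*Proof:* Let $g\sim N(0,Q)$, let $Y_i'=\lfloor g_i/\rho\rfloor$, and let $Y_i$ be $Y_i'$ truncated to $[-R,R]$. Write $h$ for differential entropy. The blocks $Q_a$ range over a compact set of positive definite matrices. Given $\eta>0$, we can therefore choose $\rho$ and then $R$ so that

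$$|H(Y_a)-h(g_a)-c\log(1/\rho)|\le\eta,\qquad |H(Y_i)-h(g_i)-\log(1/\rho)|\le\eta,$$

and $H(Y_i'\mid Y_i)\le\eta$. We also have $H(Y')\ge h(g)+n\log(1/\rho)$, so $H(Y)\ge h(g)+n\log(1/\rho)-\eta n$.

The hypotheses on $Q$ allow us to apply Lemma 3 to $Y$. The terms $\log(1/\rho)$ and $\log 2\pi e$ cancel, because $cm-(d-1)n=n$. Letting $\eta\to0$ gives the claim. ∎

Now consider a matrix $L=\sum_aM_a+sI$, where each $M_a$ is symmetric and supported on $N(a)$. Let $\tilde L$ be its lift to the universal covering tree of $G$. Functions of $\tilde L$ have the same block at all lifts of a check, so $\Phi$ can be evaluated on them.

**Lemma 5.** *Suppose that $\tilde L\succeq\eta I$ with $\eta>0$, and let $\Gamma=\tilde L^{-1}$. Then $\Phi(\Gamma)=\sum_i(\log\Gamma)_{ii}$. Moreover, the derivative of $\Phi$ at $\Gamma$, in the direction of blocks $\Delta_a$ that agree on diagonal entries, is*

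$$\sum_a\operatorname{tr}(M_a\Delta_a)+s\sum_i\Delta_{ii}.\tag{3}$$

*Proof:* Restrict $\tilde L$ to a finite subtree made of whole checks. The Gaussian with this precision matrix is a Markov field on a tree. Its density is the product of its check marginals, divided by each bit marginal raised to the power of the degree minus one. As the subtree grows, its covariance converges entrywise to $\Gamma$. Comparing quadratic forms gives

$$\tilde L=\sum_a\Gamma_a^{-1}-(d-1)\operatorname{diag}(1/\Gamma_{ii}),$$

and (3) follows.

Increasing $s$ moves $\Gamma$ in the direction $-\Gamma^2$. By (3), the derivative of $\Phi(\Gamma)$ in $s$ is $-\sum_i(\tilde L\Gamma^2)_{ii}=-\sum_i\Gamma_{ii}$. This is also the derivative of $\sum_i(\log\Gamma)_{ii}$. Both functions equal $-n\log s+O(n/s)$ as $s\to\infty$, so they coincide. ∎

We now prove the theorem. Fix $\eta\in(0,1)$, and let $R$ be the Gram matrix of the $u_i$. At a check $a$, let $U$ have columns $u_i$ for $i\in N(a)$. Let $Y$ attain $\Psi_a(u)$ on the span of these columns, where it is positive definite. Put

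$$M_a=\big((1-\eta)U^TY^{-1}U+\eta I\big)^{-1}.$$

Then $M_a\preceq I/\eta$ and $UM_aU^T\preceq Y/(1-\eta)$, so

$$\operatorname{tr}(M_aR_a)\le\Psi_a(u)/(1-\eta).\tag{4}$$

The diagonal entries of $M_a^{-1}$ are at most one. Hence $f^TM_af\ge f_i^2$ for every vector $f$ and every $i\in N(a)$.

Let $L=\sum_aM_a-(d-1-\eta)I$. Root the covering tree at a bit, and apply the last inequality at each check to its parent. Every bit is the parent of at least $d-1$ checks, so $\tilde L\succeq\eta I$.

Let $Q=\varphi(L)$, where $\varphi(r)=1/\max(r,\eta)$. Both $L$ and $\tilde L$ have norm bounded in terms of $\eta$. Approximate $\varphi$ and $\log\varphi$ uniformly by polynomials, and use the scarcity of short cycles. This gives $Q_a=\Gamma_a+o(1)$ at almost all checks. By Lemma 5, it also gives $\log\det Q=\Phi(\Gamma)+o(n)$.

Since $\|Q\|_F^2\le n/\eta^2$, Lemma 4 applies to $Q+tR$ for fixed $t\in(0,1)$. Therefore

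$$\Phi(\Gamma)-o(n)\le\log\det(Q+tR)\le\Phi(\Gamma)+t\operatorname{tr}(LR)+C_\eta t^2n+o(n).$$

Letting $t\to0$ gives $\operatorname{tr}(LR)\ge-o(n)$. Combining this with (4) and letting $\eta\to0$ proves Theorem 1. ∎

## IV. Improved decoding

**Coherent Facet Guessing Algorithm ($k$ rounds)**

1. Run the LP decoder. If its solution is integral, output it.
2. Otherwise, minimize the same cost over $\mathcal P_k$.
3. Output the minimizer if it is integral. Otherwise declare failure.

**Theorem 2.** *Fix $3\le d<c$. There are an integer $k$ and constants $\epsilon,\beta>0$ such that, with probability $1-o(1)$, a random $(d,c)$-regular code has the following properties on the Gaussian channel. Let $\sigma_{\rm LP}=1/\mathbb E_zW_0$, which depends on the graph and lies between two positive constants.*

*(a) For each fixed $\eta>0$, LP decoding fails with probability $o(1)$ if $\sigma\le(1-\eta)\sigma_{\rm LP}$, and with probability $1-o(1)$ if $\sigma\ge(1+\eta)\sigma_{\rm LP}$.*

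*(b) The $k$-round decoder fails with probability at most $\exp(-\Omega(n^\beta))$ for every $\sigma\le(1+\epsilon)\sigma_{\rm LP}$.*

**Remarks:** (i) Every output is an ML codeword, since the integral points of $\mathcal P_k$ are exactly the codewords.

(ii) Exact semidefinite optimization is unnecessary. Outside the failure event in (b), the proof shows that the cost is at least $\epsilon\|x\|_1$ on $\mathcal P_k$, so an approximate minimizer rounds to the transmitted word. To certify that word, minimize approximately over the points of $\mathcal P_k$ at $\ell_1$ distance at least one from it. This is a linear constraint, and every other codeword satisfies it.

(iii) Part (b) also holds for a constant level of the Lasserre hierarchy, which refines that of Lovász and Schrijver [21].

Part (a) follows from (2). Part (b) rests on the following result.

**Proposition 2.** *There is an integer $k$ such that $\mathbb E_zW_k\le\mathbb E_zW_0-1/k$ with probability $1-o(1)$ over the graph.*

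Indeed, (2) then gives $W_k\le\mathbb E_zW_0-1/(2k)$, except with probability $\exp(-\Omega(n^\beta))$. For small $\epsilon$, this implies $\sigma W_k\le1-\epsilon$ whenever $\sigma\le(1+\epsilon)\sigma_{\rm LP}$.

The rest of this section proves Proposition 2 by contradiction. If it fails, then along a subsequence there are $k=k(n)\to\infty$ and sets $\mathcal B_n$ of typical graphs, of probability at least $1/n$, on which $\mathbb E_zW_k\ge\mathbb E_zW_0-1/k$. After shrinking $\mathcal B_n$ by a polynomial factor, we may assume that $\mathbb E_zW_0$ is within $1/n$ of $\lambda-n^{-\beta/4}$, for a deterministic $\lambda=\lambda(n)$.

Put $\gamma=\lambda\mathbf 1-z$. For a nonzero $x\in\mathcal P_1$ with witness $X$, write

$$\mu=\frac1n\sum_ix_i,\qquad\omega=\frac x\mu,\qquad V=\frac{X-xx^T}{\mu}.$$

Note that $V_{ii}=\omega_i(1-x_i)$. By (2), for every $G\in\mathcal B_n$, with probability $1-o(1)$ we have $\gamma\in\mathcal K^*$ and some nonzero $x\in\mathcal P_k$ satisfies $\gamma\cdot\omega=o(n)$.

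### A. Reduction to a weakly correlated fractional point

**Lemma 6.** *Along a subsequence, there are events $E_n$ for the pair $(G,\gamma)$, of probability $e^{-o(n)}$, on which $G$ is typical, $\gamma\in\mathcal K^*$, $\|z\|^2\le2n$, and some pair $(x,X)$ satisfies*

$$\gamma\cdot\omega=o(n),\qquad\sum_{i,j}|V_{ij}|=o(n^2),\qquad\operatorname{tr}V=\Omega(n).\tag{5}$$

*Proof:* Start from the point $x^0\in\mathcal P_k$ found above. Given $x^t\in\mathcal P_{k-t}$ and its witness, choose a bit $i$ uniformly. Move to $Xe_i/x^t_i$ with probability $x^t_i$, and to $(x^t-Xe_i)/(1-x^t_i)$ otherwise.

This process is a martingale. One step increases $\|x^t\|^2$ by $n\mu_t\Theta_t$ in expectation, where $\Theta=n^{-2}\sum_{i,j}V_{ij}^2/V_{ii}$ and $0/0=0$. The total increase is at most $n\mu_0$, so some $t<k$ has $\mathbb E[\mu_t\Theta_t]\le\mu_0/k$.

Reweight the outcomes by $\mu_t/\mu_0$. Then $\Theta_t$ has mean at most $1/k$, and the nonnegative variable $\gamma\cdot\omega^t$ has mean $\gamma\cdot\omega^0$. By Markov's inequality, some outcome has $\Theta\le3/k$ and $\gamma\cdot\omega=o(n)$. The Cauchy–Schwarz inequality gives $\sum|V_{ij}|\le n^2\sqrt\Theta$. This proves the first two properties in (5).

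If $\operatorname{tr}V/n$ does not tend to zero in probability, given $G\in\mathcal B_n$, we are done. Otherwise, let $\Omega$ be the set of all $\omega$ arising from pairs with $\operatorname{tr}V\le\kappa_nn$, where $\kappa_n\to0$ slowly. Then $W_\Omega(z)\ge\lambda-o(1)$ with conditional probability $1-o(1)$.

By Proposition 1, entries below some constant carry half the sum of any normalized point. Hence $\mu$ is bounded below for these pairs. Each such $x$ is within $\ell_1$ distance $o(n)$ of a binary vector, its *rounding*, and the rounding violates $o(n)$ checks. A set $S$ of at most $\alpha n$ bits has at least $d|S|/5$ checks that meet it exactly once. So two roundings are at distance either $o(n)$ or more than $\alpha n$.

Fix $\eta>0$ and an integer $J$. We claim that, with probability $1-o(1)$, there are $J$ points of $\Omega$ with $\gamma\cdot\omega\le\eta n$ whose roundings are pairwise more than $\alpha n$ apart. When this fails, the points of $\Omega$ with $\gamma\cdot\omega\le\eta n$ lie in fewer than $J$ Euclidean balls of radius $o(\sqrt n)$, whose centers have bounded entries. For an independent copy $z'$ of $z$, they then all satisfy $z'\cdot\omega=o(n)$ with high probability. The other points satisfy $z\cdot\omega\le(\lambda-\eta)n$ and, with high probability, $z'\cdot\omega\le\lambda n$. For small fixed $s>0$ we obtain

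$$W_\Omega\big(\sqrt{1-s^2}\,z+sz'\big)\le\sqrt{1-s^2}\,\lambda+o(1).$$

The argument of $W_\Omega$ is again standard Gaussian, so this event has probability $o(1)$. The claim follows.

Given $J'\ge2$, Ramsey's theorem now supplies $J'$ such points whose roundings have pairwise distances equal to within $n/J'$. Average their pairs $(x,X)$. The new $\omega$ is a convex combination of the old ones, so $\gamma\cdot\omega\le\eta n$.

Up to $o(n)$ in trace and $o(n^2)$ in the sum of absolute entries, the new $X-xx^T$ is the covariance matrix of a uniformly chosen rounding. That matrix has trace at least $\alpha n/4$. Its Frobenius norm is $\|\Pi D\Pi\|_F/(2J')\le n/\sqrt{J'}$, where $D$ is the matrix of pairwise distances and $\Pi$ projects out the constants. Letting $\eta\to0$ and $J'\to\infty$ slowly gives (5). ∎

### B. Tight checks at a semidefinite solution

On $E_n$, choose such a pair and a representation $\gamma=\sum y_f\ell_f$. All conditions are semialgebraic, so the choices can be made measurably.

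Any statistic with values in a fixed compact metric space may be assumed to converge uniformly on $E_n$. To arrange this, cover the space by balls whose radius shrinks slowly, keep the likeliest ball, and pass to a subsequence. The probability remains $e^{-o(n)}$. We call this *refining* $E_n$.

Refine so that $\mu\to\mu_\infty$, and so that the empirical distribution of the *margins* $\ell_f(\omega)$ and $1-x_i$ converges. Let $\tau\to0$ slowly, with $\gamma\cdot\omega\le\tau^3n$ and $|\mu-\mu_\infty|\le\tau$. Call a check *$\rho$-regular* if every margin belonging to it or to its bits is at most $\tau$ or lies in $[\rho,1/\rho]$.

If $\tau$ decreases slowly enough, at most $(e(\rho)+o(1))n$ checks fail to be $\rho$-regular, where $e(\rho)\to0$ as $\rho\to0$. A statement that holds at $\rho$-regular checks, for each fixed $\rho$ and large $n$, thus holds at almost all checks. Replacing $\tau$ by a larger sequence tending to zero reclassifies only $o(n)$ margins.

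We use the following terms.

- A bit is *zero* if $\omega_i\le\tau$, *saturated* if $1-x_i\le\tau$, and *live* otherwise.
- A check containing a nonzero bit is *tight* if some $\ell_{a,i}(\omega)\le\tau$, and *slack* otherwise.
- At a tight check, one such $i$ is chosen as the *head*. The other nonzero bits are the *tails*.
- A tight check is a *link* if it has exactly two live bits, and a *junction* if it has more.

Consider a regular tight check. Its head is nonzero, and it has at least one tail. If it has one tail, then the two bits are both live or both saturated, and its two active forms are negatives of each other on the nonzero bits. If it has several tails, then they are all live. In that case only the form of the head is active, because $\ell_{a,i}+\ell_{a,j}$ is twice the sum of the remaining entries.

Each regular tight check therefore contributes rank one on the nonzero bits. After discarding the exceptional event of Lemma 1, we obtain:

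$$\text{every set }S\text{ of nonzero bits meets at least }|S|-o(n)\text{ tight checks.}\tag{6}$$

In particular, at least $n-m-o(n)$ bits are zero. Let $F$ be the number of live bits, and $T$ the number of links and junctions. Then $T\ge F-o(n)$ by (6), and $F=\Omega(n)$ by (5) and Proposition 1.

Write $V_{ij}=\langle v_i,v_j\rangle$, and put $\hat v_i=v_i/\|v_i\|$ for live bits. At a link or junction, define the *share* $\pi_{a,j}$ of a live bit to be $1-x_j$ if it is the head, and $x_j$ if it is a tail. At regular checks, the shares sum to $1+o(1)$.

**Lemma 7.** *The following hold.*

*(a) $T=F+o(n)$.*

*(b) The sum of $\langle\hat v_j,\hat v_l\rangle^2$, over pairs of distinct live bits in slack checks, is $o(n)$.*

*(c) Let $\xi$ assign numbers in $[-1,1]$ to the live bits, with $|\xi_i-\xi_j|$ summing to $o(n)$ over the links. Then*

$$\sum_{a\text{ link or junction}}\ \sum_{j\in N(a)\text{ live}}\pi_{a,j}\xi_j=\sum_{j\text{ live}}\xi_j+o(n).$$

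*Proof:* For $0\le\eta\le1/2$, put $u_j=\sqrt{1+\eta\xi_j}\,\hat v_j$ at live bits and $u_j=0$ elsewhere. Live bits of $\rho$-regular checks have $V_{jj}\ge\rho^2$, so (5) verifies the hypothesis of Theorem 1. With $D_a(\eta)=\sum_{j\in N(a)}\|u_j\|^2-\Psi_a(u)\ge0$, the theorem reads

$$\sum_aD_a(\eta)\le F+\eta\sum_j\xi_j+o(n).\tag{7}$$

Consider a regular link or junction with head $i$. Both $Xe_j$ and $x-Xe_j$ lie in $\mathcal K$. For a tail $j$, this gives

$$(x_j-X_{ij})+\sum_{l\in N(a)\setminus\{i,j\}}X_{lj}=\ell_{a,i}(Xe_j)\le\ell_{a,i}(x)\le\mu\tau .$$

All terms on the left are nonnegative. Up to errors $o(1)$, we therefore have, for tails $j$ and $l$,

$$\omega_i=\sum_j\omega_j,\qquad v_i=\sum_jv_j,\qquad\langle v_j,v_l\rangle=\omega_j\mathbf 1_{j=l}-\mu\omega_j\omega_l.\tag{8}$$

By compactness and the continuity of $\Psi_a$, we may compute as if (8) were exact and all margins at most $\tau$ were zero. The Gram matrix of the tails is then nonsingular if the head is live. If the head is saturated, its kernel is spanned by $\mathbf 1$. In either case the live vectors satisfy exactly one linear relation, and all its coefficients are nonzero. Applying both sides to each tail vector shows that, on their span,

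$$\sum_{j\text{ live}}(1-\pi_{a,j})\,\hat v_j\hat v_j^T=I.\tag{9}$$

At a junction, the matrices $\hat v_j\hat v_j^T$ are linearly independent. Indeed, all but one of the vectors form a basis, and the last has at least two nonzero coordinates in that basis. We can thus find a symmetric $Z$ of norm $O_\rho(\eta)$ with

$$\hat v_j^TZ\hat v_j=(1+\eta\xi_j)^{-1}-1\qquad\text{for all live }j.$$

For small $\eta$, the matrix $Y=(I+Z)^{-1}$ satisfies $u_j^TY^{-1}u_j=1$, so it is feasible for $\Psi_a(u)$. By (9), its trace is $\sum_j(1-\pi_{a,j})(1+\eta\xi_j)+O_\rho(\eta^2)$. Hence

$$D_a(\eta)\ge1+\eta\sum_j\pi_{a,j}\xi_j-C_\rho\eta^2-o(1).\tag{10}$$

At a link the two vectors are parallel, so $D_a(\eta)=1+\eta\min(\xi_i,\xi_j)+o(1)$. Thus (10) holds there with an additional error $\eta|\xi_i-\xi_j|$.

Take $\eta=0$. Then (7) and (10) give

$$T+\sum_{a\text{ slack}}D_a(0)\le F+o(n)\le T+o(n).$$

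This proves (a). For (b), let $P$ and $P'$ project onto unit vectors with inner product $r$. The matrix $P+(P'-P)_+$ dominates both and has trace $1+\sqrt{1-r^2}$. A check containing these vectors therefore has $D_a(0)\ge r^2/2$.

For (c), note that $|D_a(\eta)-D_a(0)|\le2c\eta$ at every check, and that $D_a(0)\ge1-o(1)$ at almost all links and junctions. Use these bounds at the checks that are not $\rho$-regular, and (10) at the others. By (7) and (a),

$$\eta\Big(\sum_{a,j}\pi_{a,j}\xi_j-\sum_j\xi_j\Big)\le\big(C_\rho\eta^2+C\eta\,e(\rho)+o(1)\big)n .$$

Divide by $\eta n$, and let $n\to\infty$, $\eta\to0$ and $\rho\to0$, in this order. Repeating the argument with $-\xi$ gives equality. ∎

**Lemma 8.** *We have $\mu_\infty>0$.*

*Proof:* Suppose that $\mu\to0$. Then regular checks contain no saturated bits. For a nonzero bit $j$ of a $\rho$-regular check, the inequality $\ell_{a,j}(Xe_j)\ge0$ supplies another bit $l$ of the check with $X_{jl}\ge x_j/c$. This bit is live, and $\langle\hat v_j,\hat v_l\rangle\ge\rho^2/c-o(1)$. By Lemma 7(b), there are only $o(n)$ slack checks.

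The shares of heads tend to one, and those of tails tend to zero. Apply Lemma 7(c) with $\xi_j=\min(\omega_j,M)/M$, and let $M\to\infty$ using Proposition 1. This shows that the values of $\omega$ at the heads of tight checks sum to $n+o(n)$. But a head carries half the total value of its check, so the same sum equals $dn/2+o(n)$. This contradicts $d\ge3$. ∎

### C. A forbidden local pattern

From now on, $\omega$ is bounded. A *cluster* is a connected component of the graph whose vertices are the live bits and whose edges are the links. A *port* of a cluster is an incidence between one of its bits and a junction.

Let a cluster $\mathcal C$ have $l(\mathcal C)$ links, and let $\pi(\mathcal C)$ be the sum of the shares at its ports. Choosing $\xi=\pm1$ on each cluster in Lemma 7(c) gives

$$\sum_{\mathcal C}\big|\,l(\mathcal C)+\pi(\mathcal C)-|\mathcal C|\,\big|=o(n).\tag{11}$$

Fix $R$. Since $l(\mathcal C)\ge|\mathcal C|-1$, the clusters with more than $R$ bits have total share at most $n/R+o(n)$. Almost all the other clusters are trees, and so have $\pi(\mathcal C)=1+o(1)$.

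Across a regular link, the two values of $x$ are equal or sum to one, up to $o(1)$. In a bounded cluster with regular checks, all values and shares are therefore close to $p$ or $1-p$, for some $p$ bounded away from $0$ and $1$. If three or more such shares sum to one, they must all be of the same kind. We conclude:

> **(∗)** For fixed $R$, almost every cluster with at most $R$ bits and $h\ge3$ ports has all its values $x_i$ within $o(1)$ of $\{1/h,\,1-1/h\}$.

Refine $E_n$ so that the number of junctions is $(\chi+o(1))n$. In each of two cases, we identify $\Omega(n)$ *candidate* bits, and define a local property, being *anomalous*, that only $o(n)$ bits have.

**Case 1: $\chi>0$.** Shares at $\rho$-regular checks are bounded below. Taking $\rho$ small and then $R$ large, the clusters with more than $R$ bits have at most $\chi n/2$ ports in total. The remaining clusters number at most $(\chi+o(1))n$, because almost all of them have total share $1+o(1)$. They have at least $(5\chi/2-o(1))n$ ports, and at most $dR$ each. So $\Omega(n)$ of them have three or more ports.

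By (∗), after refining and enlarging $\tau$, there are a fixed $h\ge3$ and a fixed $b$ with $\mu_\infty b\in\{1/h,1-1/h\}$ such that $\Omega(n)$ bits satisfy $|\omega_i-b|\le\tau$ and lie in clusters with at most $R$ bits and exactly $h$ ports. These bits are the candidates.

A bit is anomalous if $|\omega_i-b|\le\tau$ and its cluster has at most $dR+2$ bits and exactly $(d-1)h$ ports. By (∗), there are $o(n)$ anomalous bits.

**Case 2: $\chi=0$.** By Lemma 7(a), links account for $2F+o(n)$ of the $dF$ edges at live bits. Hence $\Omega(n)$ edges join live bits to slack checks. After refining, there are fixed $b\ge\rho>0$ such that $\Omega(n)$ bits have $\omega_i\in[b,b+\rho/3]$ and belong to a $\rho$-regular slack check. These bits are the candidates, and we designate one such check for each of them.

A bit $i$ is anomalous if $\ell_{a,i}(\omega)\le\tau$ at some check with at least three nonzero bits, and $i$ belongs to no check with exactly two nonzero bits. Since junctions are rare, almost every anomalous bit is saturated, and all its tight checks are links or junctions. Apply (6) to the union of the live and the anomalous bits. Since $T=F+o(n)$, there are $o(n)$ anomalous bits.

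In both cases, define *$t$-anomalous* bits, for any graph and any vector $\omega$, by replacing $\tau$ with $t$ and $x$ with $\mu_\infty\omega$ in all the definitions. This property depends only on a neighborhood of bounded radius. Given the graph, it is determined by the signature of $\omega$ for the affine functions

$$\ell_f(\omega),\qquad1-\mu_\infty\omega_i,\qquad\omega_i-b,\qquad b-\omega_i.\tag{12}$$

If $t\to0$ and $\tau=o(t)$, the arguments above show that $\omega+\tau\mathbf 1$ has only $o(n)$ $t$-anomalous bits.

### D. Inserting the pattern

Let $q=\lfloor\theta n\rfloor$, for a small constant $\theta>0$. We modify the instance to create $q$ anomalous bits, and then contradict Lemma 2. The constants $p_0,C_1,C_2$ below do not depend on $\theta$.

**The new graph.** A *site* is a list of $c-1$ groups of $d-1$ bits each, together with an ordering of the sockets of every bit. Choose $q$ disjoint sites uniformly, independently of $(G,\gamma)$.

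Replace the bits of each site by a tree. Its root $o$ is a bit adjacent to new checks $a_1,\dots,a_d$, and each of these checks has one leaf bit for each group. The $d$ leaves of a group take over the old edges as follows.

- There are $d-1$ *heirs*. Each takes the first $d-1$ edges of one old bit of the group.
- There is one *fresh* bit. It takes the last edge of every old bit of the group.

The fresh bit of the first group is placed at $a_1$, and all other fresh bits at $a_2$. The heir of the first bit of each group is placed at $a_3$, and the other heirs fill the remaining places in a fixed order. The result is a $(d,c)$-regular graph $G'$ with $n'=n+cq$ bits.

**The new costs.** In Case 1, call the first group *active*. In Case 2, call the first two groups active. Bits outside the sites keep their costs. Leaves of inactive groups receive independent uniform costs in $[B',B'+1]$, for a large constant $B'$.

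- In Case 1, the active leaves receive independent uniform costs in $[0,1]$. The cost of the root is chosen so that these $d+1$ new bits have the same total cost as the old active group.
- In Case 2, draw $s_1,s_2,s_3$ independently and uniformly from $[0,1]$. The root and each active leaf receive their coefficient in $\sum_{r\le3}s_r\ell_{a_r,o}$, plus $dc\tau$. Each active heir also receives the cost of its old bit.

Call the resulting cost vector $\gamma'$.

**Good sites.** On $E_n$, call the choice of sites *good* if the following hold, for a sufficiently large fixed radius $r_0$.

1. Active groups consist of candidates, and inactive groups consist of zero bits.
2. The chosen bits are pairwise more than $2r_0$ apart. Within distance $r_0$ of each, all checks are $\rho'$-regular and all multipliers are at most $B$.
3. In Case 2, the last edge of each active bit leads to its designated slack check, and the multipliers of that check are at most $\tau$. Also, the first bit of each active group has the smallest value in its group.

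Since $\ell_f(\mathbf 1)\ge1$, we have $\sum y_f\le\gamma\cdot\mathbf 1\le Cn$. We also have $\sum y_f\ell_f(\omega)\le\tau^3n$. For small $\rho'$ and large $B$, the requirements on single bits therefore retain $\Omega(n)$ candidates and $\Omega(n)$ zero bits. Earlier choices exclude only $O(\theta n)$ bits. So, for all small $\theta$, the sites are good with probability at least $p_0^q$, where $p_0>0$.

**Lemma 9.** *Suppose that $E_n$ holds and the sites are good. Then $\gamma'\in\mathcal K^*(G')$, and some $\omega'\in\mathcal K(G')$ has $\gamma'\cdot\omega'=O(\tau n)$. If $t\to0$ and $\tau=o(t)$, then $\omega'$ has at most $C_1q$ $t$-anomalous bits, and all roots are among them.*

*Proof:* We begin with $\gamma'$. Keep the multipliers of all old checks and all surviving bits, and subtract the corresponding forms on $G'$ from $\gamma'$. The residual is supported on the trees, and is at least $B'-CB$ on inactive leaves.

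In Case 1, the residuals at the root and the active leaves of a tree are bounded independently of $B'$. Their sum is the sum of the multipliers $y_i$ of the old active bits, so it is nonnegative. At any point of $\mathcal K(G')$, an active leaf differs from the root by at most the sum of the inactive leaves of its check. For large $B'$, the residual is therefore nonnegative on $\mathcal K(G')$.

In Case 2, a designated slack check contributes at most $c\tau$ in absolute value to any coordinate. The residual on each tree thus dominates $\sum_{r\le3}s_r\ell_{a_r,o}$ entrywise. In both cases $\gamma'\in\mathcal K^*(G')$.

To define $\omega'$, keep the values of surviving bits, and give inactive leaves the value $0$. In Case 1, give the root and the active leaves the value $b$. In Case 2, let active heirs keep their old values, and give the root the sum of the two active heirs at $a_3$. Then choose the two active fresh bits so that $\ell_{a_1,o}$ and $\ell_{a_2,o}$ vanish. Their values lie in $[b-\rho/3,\,b+2\rho/3]$.

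The new checks satisfy (1). In Case 2, this uses the fact that the heirs at $a_3$ are the smallest in their groups. An old check sees at most one changed entry. The change is at most $\tau$, except at designated slack checks, where it is at most $2\rho/3$. Adding $\tau\mathbf 1$ therefore produces a point $\omega'\in\mathcal K(G')$. By the definition of the new costs, each replacement changes the objective by $O(\tau)$. Hence $\gamma'\cdot\omega'=O(\tau n)$.

In Case 1, the new checks are links. They join $d-1$ old clusters into one, which has at most $(d-1)R+2$ bits and exactly $(d-1)h$ ports. In Case 2, every check at the root has exactly three nonzero bits, and $\ell_{a_3,o}(\omega')=O(\tau)$. So all roots are $t$-anomalous. Only $O(q)$ bits lie within bounded distance of a new tree, and only $o(n)$ of the others are $t$-anomalous. ∎

**Comparison with a random instance.** Consider a reference experiment in which $G'$ comes from the configuration model on $n'$ bits, $\gamma'\sim N(\lambda\mathbf 1,I)$, and an ordered list of $q$ distinct roots is chosen uniformly, all independently.

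Expose the edges at the roots and at their checks. Each of these $qdc$ edges meets a previously seen vertex with probability $O(\theta)$. For small $\theta$, they therefore form disjoint trees with probability at least $2^{-q}$. Given these edges, the remaining matching is uniform.

Our construction also has a uniform matching outside the trees, because the sites are independent of $G$. After a uniform relabeling of vertices and sockets, it thus produces the reference graph and roots, conditioned on this event of disjointness.

In our construction, the costs of the trees are independent of each other, of the surviving costs, and of the graph. The costs of one tree have a bounded joint density. This is immediate in Case 1. In Case 2, the costs of the root and the active leaves are an invertible affine image of $s_1,s_2,s_3$ and the old active costs. For good sites, the new costs lie in a fixed bounded box, on which the Gaussian density is bounded below. Restricted to these boxes, the law of our construction is therefore at most $C_2^q$ times the reference law.

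**Completion of the proof of Proposition 2.** Consider the scales $t=5^j\tau^{1/4}$ with $j\ge0$ and $t\le\tau^{1/8}$. Their number tends to infinity, and the intervals $[t/2,2t]$ are disjoint. For each outcome, one of these intervals contains only $o(n)$ of the values (12) at $\omega'$. Fix the likeliest such scale. We have $\gamma'\cdot\omega'\le t^3n'$ and $\|\gamma'-\lambda\mathbf 1\|^2\le Cn'$.

Let $\mathcal E$ be the event that $\gamma'$ realizes a signature with at most $C_1q$ $t$-anomalous bits, all roots being among them. By Lemma 9, our construction produces $\mathcal E$, with the new costs in their boxes, with probability at least $e^{-o(n)}p_0^q$.

In the reference experiment, the roots are independent of the graph and the costs. By Lemma 2, $\mathcal E$ has probability at most $e^{o(n)}(C_1q/n')^q$ there. Hence

$$e^{-o(n)}p_0^q\le C_2^q\,e^{o(n)}(C_1\theta)^q .$$

Taking $q$th roots gives $p_0\le C_1C_2\theta$, which is false for small $\theta$. This proves Proposition 2, and with it Theorem 2. ∎

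## V. Discussion

For random regular LDPC codes with $3\le d_v<d_c$ on the Gaussian channel, a semidefinite relaxation of polynomial size tolerates strictly more noise than the LP decoder, and keeps its ML certificate. The gain comes from the active sets: a semidefinite solution cannot support the tight checks that near-optimality for the LP requires.

Two limitations remain. First, the proof uses compactness, so it gives no values for $k$ or $\epsilon$. In particular, we do not know whether one round suffices. Second, Lemmas 1 and 2 and the insertion argument use the density of the Gaussian costs. On the binary symmetric channel, ties may create optimal faces of linear dimension, and the corresponding question remains open.

## References

[1] R. G. Gallager, *Low-Density Parity-Check Codes*. MIT Press, 1963.

[2] J. Feldman, M. J. Wainwright, and D. R. Karger, "Using linear programming to decode binary linear codes," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

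[3] S. Arora, C. Daskalakis, and D. Steurer, "Message-passing algorithms and improved LP decoding," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[4] A. G. Dimakis and M. J. Wainwright, "Guessing facets: Polytope structure and improved LP decoder," *Proc. ISIT*, 2006.

[5] A. G. Dimakis, A. A. Gohari, and M. J. Wainwright, "Guessing facets: Polytope structure and improved LP decoding," arXiv:0709.3915.

[6] N. Halabi and G. Even, "LP decoding of regular LDPC codes in memoryless channels," arXiv:1002.3117.

[7] P. O. Vontobel and R. Koetter, "Bounds on the threshold of linear programming decoding," arXiv:cs/0602087.

[8] L. Bazzi and H. Audah, "Impact of redundant checks on the LP decoding thresholds of LDPC codes," arXiv:1411.7554.

[9] B. Ghazi and E. Lee, "LP/SDP hierarchy lower bounds for decoding random LDPC codes," arXiv:1410.4241.

[10] A. Khajehnejad, A. G. Dimakis, B. Hassibi, B. Vigoda, and W. Bradley, "Reweighted LP decoding for LDPC codes," arXiv:1103.2837.

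[11] L. Lovász and A. Schrijver, "Cones of matrices and set-functions and 0-1 optimization," *SIAM J. Optim.*, vol. 1, 1991.

[12] L. Bowen, "The ergodic theory of free group actions: Entropy and the $f$-invariant," *Groups Geom. Dyn.*, vol. 4, 2010.

[13] Á. Backhausz and B. Szegedy, "On large girth regular graphs and random processes on trees," arXiv:1406.4420; "On the almost eigenvectors of random regular graphs," arXiv:1607.04785.

[14] Y. He, J. Huang, and X. Wang, "Bulk universality of random regular graphs," arXiv:2610.08127.

[15] Y. Watanabe and K. Fukumizu, "Graph zeta function in the Bethe free energy and loopy belief propagation," *Proc. NIPS*, 2009.

[16] B. Barak, P. Raghavendra, and D. Steurer, "Rounding semidefinite programming hierarchies via global correlation," *Proc. FOCS*, 2011.

[17] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Math. J.*, vol. 29, 1962.

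[18] H. Kesten, "On the number of self-avoiding walks," *J. Math. Phys.*, vol. 4, 1963.

[19] T. Richardson and R. Urbanke, *Modern Coding Theory*. Cambridge University Press, 2008.

[20] C. W. Helstrom, *Quantum Detection and Estimation Theory*. Academic Press, 1976.

[21] M. Laurent, "A comparison of the Sherali–Adams, Lovász–Schrijver, and Lasserre relaxations for 0-1 programming," *Math. Oper. Res.*, vol. 28, 2003.
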